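# When an Effective Sample Is a Real Sample: A Sharp Threshold for Removing Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose $n$ observations come in $b$ independent groups of equal size, and grouping multiplies the variance of every average by at most $D$. Such data are commonly said to be worth at least $n/D$ independent observations. Can they be exchanged for that many, when the dependence inside a group is unknown? We show that the answer has a threshold. With $K=o(b/\log b)$ categories, none of them rare, an explicit rule returns $(1-o(1))n/D$ observations whose joint law approaches that of an independent sample in total variation. The guarantee is uniform over all forms of within-group dependence. With $K\ge10b/\log b$ categories, no rule improves on one observation per group by a constant factor, however close $D$ is to one. For densities, the same change occurs exactly at Hölder smoothness $1/2$. The main tool turns a sample of vectors with unknown law into a Gaussian observation of their mean. Its error is exponentially small, and the dimension can be nearly the sample size. As an application, we obtain finite-sample Beta coverage guarantees at an estimated effective sample size, for all levels at once.

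## 1 Exchanging a clustered sample for an independent one

### 1.1 A hospital example

A hospital samples patients and records a diagnosis code at each of their last ten visits. Visits by one patient tend to resemble each other. An analyst checks every numerical summary of the codes and finds that the variance of its average is at most doubled. She reports that 10,000 visits are worth 5,000 independent ones.

A colleague takes her literally and asks for the 5,000 independent codes. He has software that assumes independence, and he will not say which part of it he plans to use.

She can give him 1,000 codes by choosing one visit per patient. To give him more, she must remove dependence that she cannot learn. With a few hundred codes, most pairs of codes never appear together in her data. This paper determines when the variance calculation nevertheless gives the correct exchange rate. We call the patients *clusters* and the visits *rows*.

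### 1.2 The result

Take $b$ clusters of fixed size $m$, with $n=bm$ rows. Suppose every design effect is at most $D$, where $1<D\le m$. To first order, the number of independent rows that can be guaranteed is as follows.

| Population | Independent rows |
|---|---|
| $K=o(b/\log b)$ categories | $n/D$ |
| $K\ge10b/\log b$ categories | $b$ |
| Density with Hölder exponent above $1/2$ | $n/D$ |
| Density with Hölder exponent at most $1/2$ | $b$ |

Probabilities and densities are bounded below as specified in Section 2. Every entry is both attainable and optimal. At $m=100$ and $D=1.01$, a cluster is worth 99 independent rows on one side of the threshold and one row on the other.

Section 2 states this law and a finite-sample version. Section 3 constructs the rule. Section 4 proves that no rule does better. Section 5 treats unknown $D$ and coverage. Section 6 discusses earlier work, and Section 7 records what remains open.

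### 1.3 Application to conformal prediction

A cutoff at rank $k$ among $N$ independent continuous scores covers a $\mathrm{Beta}(k,N+1-k)$ fraction of the population. Noonan (2026) showed that clustering multiplies the limiting variance of this coverage by a factor $D(p)$ that depends on the level $p$. He cautioned that the resulting effective size cannot simply be inserted into an independent-sample guarantee.

We construct cutoffs for which such a substitution is valid, using the largest design effect. The Beta laws then hold jointly over all ranks, up to a conservative error of order $(\log b)/b$. This application needs no density and no knowledge of the dependence (Corollary 2).

## 2 The conversion law

### 2.1 Setup

The clusters $(S_{j,1},\dots,S_{j,m})$, $j=1,\dots,b$, are independent with a common unknown law $P$. Let $F$ be the law of a uniformly chosen member of a cluster. For bounded $f$ with positive variance, define

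$$D_f=\frac{\operatorname{Var}_P\sum_{r=1}^m f(S_{1,r})}{m\operatorname{Var}_F f},\qquad D_*(P)=\max\Big\{1,\ \sup_fD_f\Big\}.$$

Cauchy–Schwarz gives $D_*(P)\le m$. Noonan's $D(p)$ is $D_f$ for a threshold indicator.

A *conversion rule* is a randomized map from the $b$ clusters to $N$ values. Its *error* at $P$ is the total variation distance between its output law and $F^{\otimes N}$. For a class $\mathcal P$, let $e_b(\mathcal P,N)$ be the infimum over rules of the largest error on $\mathcal P$. This is the deficiency of Le Cam (1964). It is nondecreasing in $N$. It is zero for $N\le b$, because we can keep one random row per cluster.

A sequence of classes has *conversion rate* $r$ if, for every $\varepsilon\in(0,1)$,

$$e_b\big(\mathcal P_b,\lfloor(1-\varepsilon)rn\rfloor\big)\to0,\qquad \liminf_{b\to\infty}e_b\big(\mathcal P_b,\lceil(1+\varepsilon)rn\rceil\big)>0.$$

We consider two classes. Each requires $D_*(P)\le D$ and places no other restriction on the dependence.

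- In $\mathcal C(K,D)$, rows take values in $\{1,\dots,K\}$, where $K\ge2$. Each category has $F$-probability at least $1/(2K)$.
- In $\mathcal H(\beta,D)$, rows take values in $[0,1]$. The law $F$ has a density $g\ge1/2$ with $|g(x)-g(y)|\le L|x-y|^\beta$. Here $0<\beta\le1$ and $L>0$ are fixed.

The letters $C$ and $c$ denote positive universal constants. We write $\varphi_v$ for the $\mathcal N(0,v)$ density and $\|\cdot\|$ for the operator norm.

### 2.2 Statement and proof

> **Theorem 1 (the threshold).** Fix $m\ge2$ and $1<D\le m$.
>
> **(a)** The classes $\mathcal C(K_b,D)$ have conversion rate $1/D$ if $K_b=o(b/\log b)$. They have conversion rate $1/m$ if $K_b\ge10b/\log b$.
>
> **(b)** The class $\mathcal H(\beta,D)$ has conversion rate $1/D$ if $\beta>1/2$. It has conversion rate $1/m$ if $\beta\le1/2$.
>
> If $K_b\ge10b/\log b$ or $\beta<1/2$, the error at $N=\lceil(1+\varepsilon)b\rceil$ tends to one for every $\varepsilon>0$.

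The positive statements follow from a finite-sample bound.

> **Theorem 2 (finite-sample conversion).** Let $1\le D\le m$ and $\varepsilon,\delta\in(0,1/2]$. Suppose
> $$b\pi_0\ge C\,m\,\varepsilon^{-3}\log(b/\delta).\tag{1}$$
> An explicit rule returns $\lfloor(1-\varepsilon)n/D\rfloor$ rows with error at most $\delta$, for every law $P$ on $\{1,\dots,K\}^m$ with $D_*(P)\le D$ and $\min_kF\{k\}\ge\pi_0$.

Section 3 proves Theorem 2.

**Proof of Theorem 1.** The rate $1/m$ is always attainable. If $K_b=o(b/\log b)$, then (1) eventually holds with $\pi_0=1/(2K_b)$ and $\delta=1/b$. This attains $1/D$ in (a).

For (b), divide $[0,1]$ into $K=\lfloor b/\log^2b\rfloor$ equal bins. Binning cannot increase $D_*$. Apply Theorem 2 to the bin labels, then draw each output uniformly inside its bin. Up to vanishing error, this gives $N\le n$ independent draws from the bin average $\bar g$ of $g$. We have $\int(g-\bar g)^2/\bar g\le2L^2K^{-2\beta}$. Pinsker's inequality bounds the distance between the two product laws by $L\sqrt n\,K^{-\beta}$, which tends to zero for $\beta>1/2$.

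Section 4.2 excludes rates above $1/D$. Propositions 2 and 3 give the remaining statements. $\square$

### 2.3 Interpretation and scope

Total variation cannot increase under further processing. Any test, interval or learning algorithm applied to the converted rows therefore keeps its independent-sample probability guarantees, up to $\delta$.

Theorem 2 permits exact copies, deterministic relations between rows, and dependence invisible to pairwise correlations. It applies when $K$ is much larger than $\sqrt b$, where the table of category pairs has more cells than there are observed pairs. The negative statements use only exchangeable clusters, so Theorem 1 also holds with that restriction.

## 3 A mean can be made Gaussian without learning the distribution

We first convert the cluster counts into independent Gaussian variables. We then convert those into Poisson counts. The first step applies to any bounded vectors.

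> **Theorem 3 (Gaussian conversion).** Let $V_1,\dots,V_b$ be i.i.d. in $\mathbb R^K$ with mean $\mu$. Suppose $\mathbb E V_1V_1^\top\preceq I$ and $|V_1|\le R$, where $R\ge1$. For $0<\varepsilon\le1$, an explicit rule depending only on $(b,K,\varepsilon)$ returns a vector $Y$ with
> $$\mathrm{TV}\Big(\operatorname{Law}(Y),\ \mathcal N\big(\mu,\tfrac{1+\varepsilon}{b}I\big)\Big)\le(5b+K+1)\exp(-c\varepsilon^3b/R^2).$$

The rule gives each vector $V$ a random weight $w$ and adds Gaussian noise to the weighted sum. It also subtracts $sVV^\top$ from the covariance of that noise, for a random $s\ge0$. The vector then contributes the factor $\exp(\theta w-\theta^2s/2)$ to the moment generating function at $a$, where $\theta=a^\top V$. We choose $(w,s)$ so that the expected factor is $1+\theta$. This is linear in $V$, so averaging over $V$ leaves only its mean.

### 3.1 The weights

> **Lemma 1.** For every $A\ge4$ there is a random pair $(w,s)$, with $s\ge0$, such that
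> $$\mathbb E\exp(\theta w-\theta^2s/2)=1+\theta\qquad\text{for all complex }|\theta|\le1/(5A).\tag{2}$$
> With $\kappa=1/(4A^2)$, it also satisfies $\mathbb Ee^{\kappa s}-1\le\kappa(1+17/A)$.

**Proof.** Write $e^{\theta-\theta^2/2}=\sum_ka_k\theta^k$. Then $a_0=a_1=1$ and $(k+1)a_{k+1}=a_k-a_{k-1}$. Hence $a_2=0$, and $|a_k|\le1/3$ for $k\ge3$.

Let $U_k$ be the Chebyshev polynomials of the second kind. They are orthonormal under the semicircle law on $[-1,1]$. On that interval, $|U_k|\le k+1$ and $\sum_kU_k(x)z^k=(1-2xz+z^2)^{-1}$ for $|z|<1$. Put $\omega=4/A^3$ and

$$\rho(x)=1+\frac{U_1(x)}A-\frac{1-\omega}{\omega}\sum_{k\ge3}a_kA^{-k}U_k(x).$$

Since $\sum_{k\ge3}(k+1)|a_k|A^{-k}\le2/A^3$, we have $\rho\ge1-2/A-1/2\ge0$. Thus $\rho$ is a probability density relative to the semicircle law. Draw $X$ from it, and draw an independent standard exponential $\zeta$. Using an independent coin, set

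$$(w,s)=\begin{cases}(1,1)&\text{with probability }1-\omega,\\ (2AX\zeta,\ 2A^2\zeta)&\text{with probability }\omega.\end{cases}$$

For $|\theta|\le1/(5A)$, we have $|2AX\theta-A^2\theta^2|\le1/2$. In the second case, the expectation in (2) is therefore

$$\mathbb E\frac1{1-2XA\theta+A^2\theta^2}=1+\theta-\frac{1-\omega}\omega\sum_{k\ge3}a_k\theta^k.$$

Averaging the two cases gives (2). Finally, $\mathbb Ee^{\zeta/2}=2$, so $\mathbb Ee^{\kappa s}-1\le\kappa+\kappa^2+\omega\le\kappa(1+17/A)$. $\square$

The next lemma restates (2) for densities. Appendix A.1 proves it.

> **Lemma 2.** Let $\sigma^2\ge44A^2$. There is an event $G$, determined by the draw of $(w,s)$, on which $s<\sigma^2$ and for which
> $$\mathbb P(G^c)+\int\Big|\mathbb E\big[\varphi_{\sigma^2-s}(z-w)\mathbb 1_G\big]-\Big(1+\frac z{\sigma^2}\Big)\varphi_{\sigma^2}(z)\Big|\,dz\le5e^{-\sigma^2/(100A^2)}.$$

### 3.2 Proof of Theorem 3

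**The rule.** Put $A=25/\varepsilon$, $t=(1-1/A)b$ and $\Lambda=(1+19/A)b$. Independently of the data and of each other, draw pairs $(w_j,s_j)$ from Lemma 1, a count $J\sim\mathrm{Poisson}(t)$ and a vector $Z\sim\mathcal N(0,I)$. Form

$$W=\sum_{j\le J}w_jV_j+\Big(\Lambda I-\sum_{j\le J}s_jV_jV_j^\top\Big)^{1/2}Z.$$

Set $W=0$ if $J>b$ or the matrix is not positive semidefinite. We show that $W$ is close to $\mathcal N(t\mu,\Lambda I)$. Since $\Lambda/t^2\le(1+\varepsilon)/b$, adding independent Gaussian noise to $W/t$ then gives $Y$.

**The noise covariance stays positive.** The matrix Laplace bound (Tropp, 2012, Theorem 3.6) gives

$$\mathbb P\Big\{\Big\|\sum_{j\le b}B_j\Big\|\ge y\Big\}\le Ke^{-\theta y}\big\|\mathbb Ee^{\theta B_1}\big\|^b$$

for i.i.d. positive semidefinite $K\times K$ matrices and $\theta>0$. Take $B_j=s_jV_jV_j^\top$ and $\theta=\kappa/R^2$. Convexity gives $e^{\theta B_1}\preceq I+R^{-2}(e^{\kappa s_1}-1)V_1V_1^\top$. By Lemma 1,

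$$\mathbb P\Big\{\Big\|\sum_{j\le b}B_j\Big\|>(1+18/A)b\Big\}\le Ke^{-b/(4A^3R^2)}.\tag{3}$$

The Poisson Chernoff bound gives $\mathbb P\{J>b\}\le e^{-b/(2A^2)}$.

**The output law barely changes as vectors arrive.** Extend $(V_j,w_j,s_j)$ to an infinite i.i.d. sequence. Let $(J_r)$ be an independent unit-rate Poisson process with $J_t=J$. For $0\le r\le t$, define

$$X_r=\sum_{j\le J_r}w_jV_j+(t-r)\mu,\qquad M_r=\sum_{j\le J_r}B_j.$$

Let $T$ be the first time that $\|M_r\|>(1+18/A)b$, with $T=\infty$ if there is none. Fix a Borel set $E$. Put $u(x,M)=\mathcal N(x,\Lambda I-M)(E)$ when $M\preceq\Lambda I$, and $u=0$ otherwise. Before time $T$, we have $\Lambda I-M_r\succeq(b/A)I$. At such states $u$ has a bounded gradient in $x$, and the generator of the process gives

$$\mathcal Lu(x,M)=\mathbb E\big[u(x+wV,M+sVV^\top)-u(x,M)-V^\top\nabla_xu(x,M)\big].$$

Put $\sigma^2=b/(AR^2)$. We may assume $\sigma^2\ge44A^2$, since otherwise the final bound exceeds one. Condition on $V=v$. The matrix $\Sigma_v=\Lambda I-M-\sigma^2vv^\top$ is positive semidefinite. Define $h(z)=\mathcal N(x+zv,\Sigma_v)(E)$, which lies in $[0,1]$. For $s<\sigma^2$,

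$$u(x+wv,M+svv^\top)=\int h(z)\,\varphi_{\sigma^2-s}(z-w)\,dz.$$

Taking the value and the $w$-derivative at $w=s=0$ gives

$$u(x,M)+v^\top\nabla_xu(x,M)=\int h(z)\Big(1+\frac z{\sigma^2}\Big)\varphi_{\sigma^2}(z)\,dz.$$

Lemma 2 now yields $|\mathcal Lu|\le5e^{-b/(100A^3R^2)}$ before time $T$. By Dynkin's formula,

$$\big|\mathbb Eu(X_{T\wedge t},M_{T\wedge t})-\mathcal N(t\mu,\Lambda I)(E)\big|\le5b\,e^{-b/(100A^3R^2)}.$$

On $\{T>t,\ J\le b\}$, the probability over $Z$ that $W\in E$ equals $u(X_t,M_t)$. By (3) and the Poisson bound, the complement has probability at most $(K+1)e^{-b/(100A^3R^2)}$. These estimates are uniform in $E$. $\square$

### 3.3 From Gaussian variables to independent rows

Rounding a Gaussian variable leaves the wrong skewness, and that error accumulates over categories. A small surplus of precision permits a far more accurate conversion. Appendix A.2 gives the rule.

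> **Lemma 3.** For each $\tau>0$ there is a randomized map from $\mathbb R$ to $\{0,1,\dots\}$ with the following property. If $0<\eta\le1$ and $\lambda\ge(1+\eta)\tau$, it sends $\mathcal N(\lambda,\tau)$ to a law within $(2\lambda+12/\eta)e^{-\eta^3\tau/384}$ of $\mathrm{Poisson}(\lambda)$ in total variation.

**Proof of Theorem 2.** Put $\eta=\varepsilon/10$ and $\pi_k=F\{k\}$. Condition (1) implies that $K$, $m$ and $1/\eta$ are at most $b$.

*Step 1: a pilot.* Let $\hat\pi$ be the pooled category frequencies in the first $\lceil\eta b\rceil$ clusters. Each $\hat\pi_k$ is an average of independent $[0,1]$ variables. Chernoff's inequality gives

$$\max_k|\hat\pi_k/\pi_k-1|\le\eta/\sqrt m\tag{4}$$

except with probability $2Ke^{-\eta^3b\pi_0/(3m)}$. If some $\hat\pi_k=0$, return any output. From now on, condition on a pilot satisfying (4).

*Step 2: Gaussian conversion.* There remain $b_1\ge(1-2\eta)b$ clusters. Put $D'=(1+3\eta)D$. For a cluster with category counts $x_k$, let $V$ have coordinates

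$$\frac{x_k-m\hat\pi_k}{\sqrt{mD'\hat\pi_k}}.$$

Then $|V|^2\le2m/\pi_0$. For a unit vector $a$, put $f(k)=a_k/\sqrt{\hat\pi_k}$, so that $\mathbb E_Ff^2\le1/(1-\eta)$. By (4),

$$mD'\,\mathbb E(a^\top V)^2=\operatorname{Var}\sum_rf(S_{1,r})+m^2\Big(\sum_k(\pi_k-\hat\pi_k)f(k)\Big)^2\le\frac{m(D+\eta^2)}{1-\eta}\le mD'.\tag{5}$$

Theorem 3 therefore gives a vector $Y$ close to $\mathcal N(\mathbb EV,(1+\eta)I/b_1)$. Define

$$N'=\frac{mb_1}{(1+\eta)^3D'},\qquad Y_k'=N'\Big(\hat\pi_k+\sqrt{D'\hat\pi_k/m}\;Y_k\Big).$$

Under the Gaussian law, the $Y'_k$ are independent. Their means are $\lambda_k=N'\pi_k$, and their variances $\tau_k=N'\hat\pi_k/(1+\eta)^2$ are known.

*Step 3: Poisson conversion.* We have $(1-8\eta)n/D\le N'\le n/D$. By (4), $\lambda_k\ge(1+\eta)\tau_k$ and $\tau_k\ge b\pi_0/2$. Apply Lemma 3 to each coordinate. List each category as often as its count specifies, and shuffle the list. Return its first $\lfloor(1-\varepsilon)n/D\rfloor$ entries, padding arbitrarily if it is too short.

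For exact Poisson counts, the list consists of a $\mathrm{Poisson}(N')$ number of independent draws from $F$. It is too short with probability at most $e^{-2\eta^2b}$. The errors from all steps sum to at most $Cb^2\exp(-c\varepsilon^3b\pi_0/m)$. This is at most $\delta$ when the constant in (1) is large enough. $\square$

## 4 Small design effects can hide a large loss

### 4.1 Clusters of copies

Let $\nu$ be uniform on the categories or on $[0,1]$. Let $Q\le2\nu$ be another probability law. With probability $1-q$, a cluster consists of $m$ independent draws from $\nu$. With probability $q$, it consists of $m$ copies of one draw from $Q$. Call this law $P_{q,Q}$. Its marginal is $F=(1-q)\nu+qQ$.

When $Q=\nu$, every function has design effect $1+q(m-1)$. Noonan (2026, Appendix B.1) considers this mechanism for pairs. For general $Q$, centering at the $\nu$-mean gives

$$\operatorname{Var}\sum_rf(S_{1,r})\le[(1-q)m+2qm^2]\operatorname{Var}_\nu f,\qquad\operatorname{Var}_Ff\ge(1-q)\operatorname{Var}_\nu f.$$

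Thus $D_*\le1+4qm$ for $q\le1/2$. In Sections 4.3 and 4.4, fix $q=(D-1)/(4m)$. Then $D_*\le D$ and $F\ge\nu/2$. We also tell the rule which clusters are copies, which can only help it.

### 4.2 The variance bound

This bound is a standard two-point argument.

> **Proposition 1.** Fix $m$. Let $P$ and $f$ depend on $b$, with $\mathbb E_Ff=0$, $\mathbb E_Ff^2=1$, $\sup|f|=o(\sqrt b)$ and $D_f\to D_0>0$. Define $dP'=(1+n^{-1/2}\sum_rf(S_{1,r}))\,dP$. If $N/n\to r>1/D_0$, then $\liminf e_b(\{P,P'\},N)>0$.

**Proof.** Under $P$, the log likelihood ratio of the $b$ clusters converges to $\mathcal N(-D_0/2,D_0)$. The total variation distance between the two data laws therefore tends to $2\Phi(\sqrt{D_0}/2)-1$.

Under the marginal of $P'$, the mean of $f$ is $D_f/\sqrt n$. The sum of $f$ over $N$ independent rows, divided by $\sqrt N$, has limits $\mathcal N(0,1)$ and $\mathcal N(\sqrt rD_0,1)$ under the two marginals. The two target laws are thus at distance at least $2\Phi(\sqrt rD_0/2)-1-o(1)$.

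A rule cannot increase distance. Its error at one of the two laws is therefore at least $\Phi(\sqrt rD_0/2)-\Phi(\sqrt{D_0}/2)-o(1)$. $\square$

Given $r>1/D$, choose $P=P_{q,\nu}$ with $1/r<D_0=1+q(m-1)<D$. Take $f$ uniformly bounded, and Lipschitz in the continuous case. The marginal of $P'$ has density $1+D_0f/\sqrt n$ relative to $\nu$. Since $dP'/dP\to1$ uniformly, all variances change by a factor $1+o(1)$. Both laws eventually belong to the class in Theorem 1, so no rate above $1/D$ is attainable.

### 4.3 Many categories

An independent sample reveals information through the categories it misses. A rule that returns more than $b$ rows cannot miss the right ones.

> **Proposition 2.** Let $0<\varepsilon<1$, $N=\lceil(1+\varepsilon)b\rceil$ and $K\ge10b/\log b$. Then $e_b(\mathcal C(K,D),N)\to1$.

**Proof.** Choose a uniformly random set $H$ of $h=\lceil K/2\rceil$ categories, and let $Q$ be uniform on $H$. For a list of $N$ rows, let $E$ be the set of categories absent from it. Define

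$$T=|E\cap H|-\gamma|E\setminus H|,\qquad\gamma=\frac h{K-h}(1-q/h)^b\le2.$$

Suppose first that the rows are independent draws from $F$. With $x=(1-q)/K$,

$$\begin{aligned}\mathbb ET&=h(1-x-q/h)^N-h(1-q/h)^b(1-x)^N\\&\le h(1-x)^N\big[(1-q/h)^N-(1-q/h)^b\big]\\&\le-q(N-b)(1-2/K)^N=:-\Delta.\end{aligned}$$

Since $N\le2b$, we have $\Delta\ge b^{0.6-o(1)}$. Changing one row changes $T$ by a bounded amount, so the Efron–Stein inequality gives $\operatorname{Var}T=O(b)$. Thus $T\le-\Delta/2$ with probability tending to one, uniformly in $H$.

Now let the rows be the output of any rule. Let $H_0$ be the set of categories seen in clusters of copies, and put $u=h-|H_0|$. Then $\mathbb Eu=\gamma(K-h)$, and Efron–Stein gives $\operatorname{Var}u\le b$. Given the data and the output, $H$ is uniform among the sets of size $h$ that contain $H_0$. Hence

$$\mathbb E[T\mid\text{data, output}]=|E\cap H_0|+|E\setminus H_0|\,\frac{u-\gamma(K-h)}{u+K-h}\ge-|u-\mathbb Eu|.$$

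Also, $T=(1+\gamma)(h-|E^c\cap H|)-\gamma|E|$ and $|E^c|\le N$. The hypergeometric variance formula bounds its conditional variance by $O(b)$. So $T\le-\Delta/2$ with probability tending to zero, on average over $H$. These bounds do not depend on the rule. Its error is therefore $1-o(1)$ for some $H$. $\square$

### 4.4 Rough densities

> **Proposition 3.** Let $0<\varepsilon<1$ and $N=\lceil(1+\varepsilon)b\rceil$. Then $e_b(\mathcal H(\beta,D),N)$ tends to one for $\beta<1/2$. Its lower limit is positive for $\beta=1/2$.

**Proof.** Choose a Lipschitz function $\psi$ on $\mathbb R$, supported on $[0,1]$, with

$$|\psi|\le1,\qquad\int\psi=0,\qquad(1+\varepsilon)\int\psi^2\ge1+\varepsilon/2.$$

Fix an integer $M\ge96/(q\varepsilon)$ and use $K=Mb$ equal bins. For independent fair signs $\xi_k$, set $h(x)=\sum_k\xi_k\psi(Kx-k+1)$. Let $Q$ have density $1+ah$, where $a=a_0K^{-\beta}$. For a small enough fixed $a_0>0$, every resulting law lies in $\mathcal H(\beta,D)$. Each bin has probability $1/K$ under both $Q$ and $F$.

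Consider a rule with error at most $\delta$. For each choice of signs, couple its output $Y$ with $Y^*\sim F^{\otimes N}$ so that $\mathbb P\{Y\ne Y^*\}\le\delta$. Let $d_k$ count the clusters of copies in bin $k$. Let $y_k$ count the outputs there.

Given the data and $Y$, the signs remain independent. The conditional mean of $\xi_k$ is $\tanh\sum_x\operatorname{artanh}(a\psi(Kx-k+1))$, where the sum runs over the $d_k$ copied values in bin $k$. Subadditivity of $\tanh$ bounds its absolute value by $ad_k$. Write $\sum_ih(Y_i)=T_1+T_2$, where $T_1$ is the conditional mean. Then

$$T_1\le a\sum_kd_ky_k\le a\sum_k\Big[d_k+\binom{d_k}2+2\binom{y_k}2\Big],\qquad\mathbb E[T_2^2\mid\text{data},Y]\le\sum_ky_k^2.$$

Let $G$ be the event that $\sum_kd_k\le(1+\varepsilon/8)qb$ and that both $\sum_k\binom{d_k}2$ and $\sum_k\binom{y_k}2$ are at most $4b/M$. On $G$,

$$T_1\le t_0:=(1+\varepsilon/4)aqb,\qquad\sum_ky_k^2\le3b.$$

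Among at most $2b$ independent uniform bin labels, the number of coinciding pairs has mean and variance at most $2b/M$. Chebyshev's inequality therefore gives $\mathbb P(G\cap\{Y=Y^*\})\ge1-\delta-o(1)$.

For every choice of signs, $T^*=\sum_ih(Y_i^*)$ has mean $Nqa\int\psi^2\ge(1+\varepsilon/2)aqb$ and variance at most $2b$. Hence $W=T^*-T_2\mathbb 1_G-t_0$ has mean at least $\Delta=\varepsilon aqb/4$ and variance at most $10b$. On $G\cap\{Y=Y^*\}$, we have $W=T_1-t_0\le0$. Cantelli's inequality gives

$$\delta\ge\frac{\Delta^2}{\Delta^2+10b}-o(1).$$

The ratio $\Delta^2/b$ is a positive constant times $b^{1-2\beta}$, which proves both claims. $\square$

## 5 Using the result

### 5.1 Estimating the design effect

> **Corollary 1.** Assume (1), with a larger constant, and $\min_kF\{k\}\ge\pi_0$. A rule that is given no bound on $D_*(P)$ returns a number $\hat N$ and a list of $\hat N$ rows. With probability at least $1-\delta$, we have $\hat N\ge(1-\varepsilon)n/D_*(P)$. The output law is within $\delta$ of the law of $\hat N$ followed by $\hat N$ fresh independent draws from $F$.

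**Proof.** Put $\eta=\varepsilon/40$ and obtain a pilot satisfying (4). Form $V$ as in Section 3.3, with $D'$ replaced by one, and let $\Sigma=\mathbb EVV^\top$. The calculation in (5), applied also to functions centered under $F$, gives

$$\frac{\sup_fD_f}{1+\eta}\le\|\Sigma\|\le\frac{D_*+\eta^2}{1-\eta}.$$

Let $\hat\Sigma$ average $VV^\top$ over another $\lceil\eta b\rceil$ clusters. Each centered term has norm at most $R^2=2m/\pi_0$ and second moment of norm at most $R^2\|\Sigma\|$. The matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) gives $\|\hat\Sigma-\Sigma\|\le\eta D_*$, except with probability $2Ke^{-c\eta^3b\pi_0/m}$. In that case,

$$\hat D=\min\Big\{m,\ \frac{\max(1,\|\hat\Sigma\|)}{1-2\eta}\Big\}\in[D_*,(1+6\eta)D_*].$$

The two pilots fail with total probability at most $\delta/2$. Apply Theorem 2 to the remaining clusters with parameters $(\hat D,\varepsilon/2,\delta/2)$. $\square$

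### 5.2 Coverage at every level

Cutoffs can be rounded upward, so they need no smoothness assumption.

> **Corollary 2.** Let $P$ be any law on $\mathbb R^m$ whose marginal distribution function $F$ is continuous. Let $\varepsilon,\delta\in(0,1/2]$, and suppose $\gamma=Cm\varepsilon^{-3}\log(b/\delta)/b\le1$. A rule that knows nothing about $P$ returns $\hat N$ and cutoffs $\hat q_1\le\dots\le\hat q_{\hat N}$, possibly infinite. They can be coupled with the order statistics $U_{(k)}$ of $\hat N$ uniform variables, i.i.d. given $\hat N$, so that with probability at least $1-\delta$,
> $$\hat N\ge(1-\varepsilon)\frac n{D_*(P)},\qquad U_{(k)}\le F(\hat q_k)\le U_{(k)}+\gamma\quad\text{for all }k\le\hat N.$$

**Proof.** Put $K=\lceil2/\gamma\rceil$. Take one random row from each of $\lceil\varepsilon b/4\rceil$ clusters, and cut the line at their empirical $j/K$ quantiles, $1\le j<K$. Each cell probability has the law of a uniform order statistic. By binomial Chernoff bounds, all of them lie in $[1/(2K),2/K]$, except with probability $2Ke^{-c\varepsilon b/K}\le\delta/3$.

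Apply Corollary 1 to the cell labels of the other clusters, with parameters $(\varepsilon/2,\delta/3)$. Replace each output label by its cell's upper endpoint, and sort. For the coupling, match the labels with exactly independent labels and draw a point from $F$ conditioned on each cell. Given the cells and $\hat N$, these points are i.i.d. from $F$. Moving a point to its upper endpoint increases $F$ by between zero and $2/K\le\gamma$. Sorting preserves both inequalities. $\square$

Given $\hat N$, the variable $U_{(k)}$ has law $\mathrm{Beta}(k,\hat N+1-k)$. The split-conformal rank rule and the one-sided tolerance limits of Wilks (1941) therefore apply to these cutoffs with sample size $\hat N$. Their failure probabilities increase by at most $\delta$.

## 6 Relation to existing methods

### 6.1 Design effects and inverse sampling

The design effect is due to Kish (1965). Rao and Scott (1981) studied its matrix version for categorical data, where the largest eigenvalue gives a conservative correction to chi-squared tests. Noonan (2026) derived the version for coverage. These results concern particular statistics.

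Hinkins, Oh and Scheuren (1997) proposed undoing a survey design by drawing a simple random subsample. Rao, Scott and Benhin (2003) developed that method. Their goal is the closest predecessor of ours. They invert a known design and recover efficiency by combining repeated subsamples. We ask how large one output sample can be under unknown dependence.

For fixed $K$, the value $n/D$ is what the classical comparison of Gaussian shift experiments predicts (Hansen and Torgersen, 1974). We claim no novelty for that constant. The contribution is its uniform attainment throughout $K=o(b/\log b)$, its collapse beyond that order, and the corresponding threshold for densities.

### 6.2 Comparing experiments

Carter (2002) bounded the distance between multinomial and Gaussian experiments by order $K\log K/\sqrt n$. The Wasserstein central limit bound of Zhai (2018) also vanishes only below dimension about $\sqrt b$ when $R^2$ is of order $K$. Theorem 3 reaches $K=o(b/\log b)$ by changing the statistic and accepting slightly more variance.

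Nussbaum (1996) proved that independent density sampling is asymptotically equivalent to white noise above smoothness $1/2$. Brown and Zhang (1998) showed that this fails at $1/2$. Theorem 1 has the same boundary in a model whose joint cluster law need have no density.

Sample amplification asks for additional independent rows from independent input (Axelrod et al., 2020, 2022). Propositions 2 and 3 are impossibility results of that kind, with the target diluted by a known background law. Han and Niles-Weed (2024) bound the distance between permutation mixtures and product laws. The preprint arXiv:2612.49079 justifies independent-sample procedures on subsamples of network data, with an error of the order of the sampling fraction. Our error vanishes at a fixed fraction.

Several ingredients have precedents. Completing a random variance with Gaussian noise is familiar from martingale limit theory (Bolthausen, 1982). The wild bootstrap uses weights that match a few moments (Mammen, 1993). The Chebyshev mixture in Lemma 1 has the form of Robertson's (1935) representation of typically real functions. Lou, Bresler and Pananjady (2024) build reductions from nearly positive signed kernels, as Lemma 3 does.

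### 6.3 Coverage for grouped data

Dunn, Wasserman and Ramdas (2023) obtain valid prediction by several methods, including keeping one row per cluster. Lee, Barber and Willett (2023) use all rows and guarantee mean coverage. Ramos, Graziadei and Cabezas (2026) study the law of coverage under dependence and derive it exactly for perfectly duplicated clusters. Corollary 2 controls the joint law over all ranks for arbitrary clusters.

## 7 Scope and further questions

Theorem 1 locates the categorical threshold up to a constant. It does not give the exact rate when $K$ is a small constant times $b/\log b$. For fixed $m$, Theorem 2 bounds the relative loss there by order $(K\log b/b)^{1/3}$. We do not know whether that exponent is optimal.

The constants in the proofs are large, and we make no claim about performance with few clusters. The negative results concern the worst case over a class. For one level chosen in advance, the pooled quantile can be more precise than our cutoffs, because $D(p)\le D_*(P)$. Unequal cluster sizes and multivariate densities are not treated here.

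## Appendix A: Technical details

We use the Hermite polynomials defined by $e^{x\theta-\theta^2/2}=\sum_k\mathrm{He}_k(x)\theta^k/k!$.

### A.1 Proof of Lemma 2

Put $\ell=\sigma^2/(44A^2)\ge1$. Let $G^c$ be the event that the second case in Lemma 1 occurs with $\zeta>\ell$. Then $\mathbb P(G^c)\le e^{-\ell}$. On $G$, we have $|w|\le2A\ell$ and $s\le2A^2\ell=\sigma^2/22$.

Let $\Delta(z)$ be the difference inside the absolute value in the lemma. The bounds on $w$ and $s$ give $\int\Delta^2/\varphi_{\sigma^2}<\infty$. Its transform is $\int e^{\theta z}\Delta(z)\,dz=e^{\sigma^2\theta^2/2}g(\theta)$, where

$$g(\theta)=\mathbb E\big[e^{\theta w-\theta^2s/2}\mathbb 1_G\big]-1-\theta=\sum_kg_k\theta^k$$

is entire. Hence $\Delta/\varphi_{\sigma^2}=\sum_kg_k\sigma^{-k}\mathrm{He}_k(z/\sigma)$. Cauchy–Schwarz, Parseval's identity and polar integration give

$$\Big(\int|\Delta|\Big)^2\le\sum_kk!\,\sigma^{-2k}g_k^2=\frac{\sigma^2}\pi\int_{\mathbb C}|g(\theta)|^2e^{-\sigma^2|\theta|^2}\,d^2\theta.$$

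For $|\theta|\le1/(5A)$, identity (2) gives $|g(\theta)|\le\mathbb E[e^{\zeta/2};\zeta>\ell]=2e^{-\ell/2}$. Outside that disc, on $G$,

$$|\theta w|+|\theta|^2s/2\le11\ell A^2|\theta|^2=\sigma^2|\theta|^2/4.$$

Also $|1+\theta|\le e^{\sigma^2|\theta|^2/4}$ there, so $|g(\theta)|\le2e^{\sigma^2|\theta|^2/4}$. The two regions give

$$\Big(\int|\Delta|\Big)^2\le4e^{-\ell}+8e^{-\sigma^2/(50A^2)}\le12e^{-\sigma^2/(50A^2)}.$$

Take the square root and add $\mathbb P(G^c)$. $\square$

### A.2 Proof of Lemma 3

For real $y$, define signed weights $T_y(j)$ by

$$\sum_{j\ge0}T_y(j)z^j=G_y(z):=\exp\{y(z-1)-\tau(z-1)^2/2\}.$$

They sum to one. On input $y$, the map draws from the probability law $Q_y$ proportional to their positive part. Then $\sum_j|Q_y(j)-T_y(j)|$ is twice the negative mass of $T_y$.

Let $Y\sim\mathcal N(\lambda,\tau)$. Then $\mathbb EG_Y(z)=e^{\lambda(z-1)}$. By Cauchy's formula and Fubini's theorem, $\mathbb ET_Y(j)$ is exactly the $\mathrm{Poisson}(\lambda)$ probability of $j$.

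*Typical inputs.* Suppose $y\ge(1+\eta/2)\tau$, and put $v=(y-\tau)/(2\tau)\ge\eta/4$. We have

$$T_y(j)=e^{-y-\tau/2}\,\frac{\tau^{j/2}}{j!}\,\mathrm{He}_j\big(2(1+v)\sqrt\tau\big).$$

All zeros of $\mathrm{He}_j$ are real and smaller than $2\sqrt j$. Thus $T_y(j)>0$ for $j\le(1+v)^2\tau$.

On the circle $z=(1+v)e^{i\phi}$, the function $\log|G_y(z)|$ equals a constant plus $\tau(1+v)^2(2\cos\phi-\cos^2\phi)$. Its maximum is at $\phi=0$. Cauchy's estimate gives $|T_y(j)|\le(1+v)^{-j}e^{\tau(v+3v^2/2)}$. The negative mass is therefore at most

$$(1+1/v)e^{-\tau H(v)},\qquad H(v)=(1+v)^2\log(1+v)-v-\tfrac32v^2.$$

Here $H(0)=H'(0)=0$ and $H''(v)=2\log(1+v)$. So $H$ is increasing, and $H(v)\ge v^3/6$ on $[0,1]$. The negative mass is at most $(5/\eta)e^{-\eta^3\tau/384}$.

*Other inputs.* On the unit circle, put $x=1-\cos\phi\ge0$. Then

$$\log|G_y(z)|=(\tau-y)x-\tau x^2\le\frac{(\tau-y)_+^2}{4\tau}\le\frac{(\lambda-y)^2}{4\tau}.$$

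With $Z$ standard normal, Cauchy's estimate gives

$$\mathbb E\big[|T_Y(j)|;\,Y<(1+\eta/2)\tau\big]\le\mathbb E\big[e^{Z^2/4};\,Z>\eta\sqrt\tau/2\big]\le e^{-\eta^2\tau/16}.$$

The total variation error is $\sum_j(\mathbb ET_Y(j)-\mathbb EQ_Y(j))_+$. Terms with $j>2\lambda$ contribute at most the Poisson tail, which is at most $e^{-\lambda/3}$. The error is thus at most

$$e^{-\lambda/3}+(2\lambda+1)e^{-\eta^2\tau/16}+\frac{10}\eta e^{-\eta^3\tau/384}\le\Big(2\lambda+\frac{12}\eta\Big)e^{-\eta^3\tau/384}.\qquad\square$$
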